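# Sharp Kullback–Leibler tail bounds can force nonparametrics, even in a correct parametric model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byholt and Hjort found that a kernel estimator can beat the fitted normal density under normality, in small samples. We show that a reversal of this kind occurs in large samples when one asks for sharp tail bounds. The requirement is that $\int\hat f\log(\hat f/f)\le a_n+n^{-1}\log(1/\delta)$ should hold with probability at least $1-\delta$, for all $\delta$ and all $f$ in the model.

Consider a model with compact parameter set whose log-density is Lipschitz in the parameter, with an exponentially integrable Lipschitz constant. We prove that the smallest possible $na_n$ equals, to within $O(\log n)$, the logarithm of the Shtarkov integral of the model's *log-convex hull*, which is often infinite-dimensional. Maximum likelihood over the hull attains this value. No plug-in estimator even has $a_n\to0$, unless the model is an exponential family with convex natural parameter set. For the Laplace density with an unknown location in $[0,1]$, the best $a_n$ has the nonparametric order $n^{-4/5}$. We also show that an estimator with optimal error exponents for this loss, on the three-parameter family of symmetric two-component normal mixtures, must be consistent for every density with finite variance and entropy.

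**Key words:** *density estimators; large deviations; log-convex hull; minimax rates; nonparametric versus parametric*

## 1. Introduction and summary

A correct parametric model is expected to buy two things. The estimation error should vanish at the parametric rate, and there should be no need to look outside the model for an estimate. Byholt and Hjort (1996) cast doubt on the second expectation. They showed that a kernel estimator with the best bandwidth has smaller mean integrated squared error than the fitted normal density, under normality, for sample sizes up to about fifteen. They regarded this as a small-sample effect.

Our purpose is to show that both expectations can fail in large samples, and to determine for which models they do. We judge estimators by their error probabilities, where Byholt and Hjort used mean errors. By this criterion a parametric model turns out to be as hard as a certain larger class of densities, and that class is often nonparametric.

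Let $X_1,\ldots,X_n$ be independent with density $f$ on the line. An estimator $\hat f$ is a probability density depending measurably on the data, and consistency means convergence in $L_1$, in probability. The loss is
$$D(\hat f,f)=\int\hat f\log(\hat f/f)\,dx,$$
which is at least $\frac12\|\hat f-f\|_1^2$ by Pinsker's inequality. Call a sequence of estimators *tail-efficient* at $f$ if
$$\limsup_{n\to\infty}n^{-1}\log P_f\{D(\hat f,f)\ge r\}\le-r\quad\text{for every }r>0.\tag{1.1}$$
The exponent $r$ is Bahadur's bound for consistent estimators; see Section 2.3. For a finite-sample version, define the *offset* $a_n(\hat f)$ on a model $M$ as the smallest $a\in[0,\infty]$ for which
$$P_f\{D(\hat f,f)>a+n^{-1}\log(1/\delta)\}\le\delta\quad\text{for all }\delta\in(0,1]\text{ and }f\in M.\tag{1.2}$$
If $a_n(\hat f)\to0$, then $\hat f$ is tail-efficient on $M$. Write $a_n^*$ for the infimum of $a_n(\hat f)$ over all estimators.

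We call $M=\{f_\theta:\theta\in\Theta\}$ *regular* if $\Theta\subset\mathbb R^p$ is compact, $f_\theta(x)$ is positive and jointly continuous, and
$$|\log f_\theta(x)-\log f_{\theta'}(x)|\le L(x)\|\theta-\theta'\|,\qquad\int Fe^{cL}\,dx<\infty\tag{1.3}$$
for some $c>0$, where $F=\max_\theta f_\theta$. After rescaling $\theta$ we may take $c=1$ and $L\ge1$. The *hull* $H$ of $M$ consists of the normalised geometric means of its members. Our findings are as follows.

1. For a regular model, $na_n^*=\log S_n+O(\log n)$, where $S_n$ is the Shtarkov integral of $H$. Maximum likelihood over $H$ attains this and has offset tending to zero (Theorems 4 and 5).
2. In a regular model the offset of every plug-in estimator $f_{\hat\theta}$ stays away from zero, unless $M$ is an exponential family with convex natural parameter set (Theorem 3).
3. For the one-parameter model $f_\theta(x)\propto\exp(-|x-\theta|^\gamma)$, with $\theta\in[0,1]$ and fixed $1\le\gamma<2$, the exact order of $a_n^*$ is $n^{-(2\gamma+2)/(2\gamma+3)}$ (Theorem 6).
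4. Tail-efficiency on the Laplace location-scale family forces consistency at every log-concave density. On the symmetric two-component normal mixtures it forces consistency at every density with finite variance and entropy (Theorem 7). Ordinary kernel estimators, with suitable non-random bandwidths, are tail-efficient on both families.

The closest earlier work is Kester and Kallenberg (1986). They showed that maximum likelihood attains the bound of Bahadur (1960) in exponential families with convex parameter set, and that without convexity an optimal parameter estimator in general does not exist; see also Fu (1982). Theorem 3 is a relative of their negative result. What we add is that optimal estimators do exist outside the model, together with a description of where they must be consistent and how fast they can converge.

For multinomial data the optimality of a model-free Kullback–Leibler statistic goes back to Hoeffding (1965). Large deviations for kernel estimators in $L_1$ and for divergences on partitions are in Louani (2000) and Beirlant et al. (2001). Bounds holding at all confidence levels at once are studied by Devroye et al. (2016) and Mourtada (2025), and minimax quantiles up to constant factors by Ma, Verchand and Samworth (2024). Grünwald and Mehta (2019) bound risks from above by the Shtarkov integral of the model. Here the integral is that of the hull, and it is also a lower bound.

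Section 2 treats the restrictions that a parametric model places on estimators, and Section 3 treats two nonparametric estimators. The best offset is found in Section 4. Section 5 gives illustrations, and Section 6 comments on the scope of the results. Throughout, $g^n(x)$ means $\prod_{i=1}^ng(x_i)$, and $c,C$ are positive constants that do not depend on $n$ and may change from line to line.

## 2. Tail bounds under a parametric model

*2.1. The log-convex hull.* Let $M$ be regular. For a probability measure $\rho$ on $\Theta$ put
$$\ell_\rho(x)=\int\log f_\theta(x)\,d\rho(\theta),\qquad Z_\rho=\int e^{\ell_\rho}\,dx,\qquad g_\rho=e^{\ell_\rho}/Z_\rho.$$
The hull $H$ is the set of all $g_\rho$. When $\rho$ has finite support we call $g_\rho$ a *finite geometric mean*. Such means make sense for any set of positive densities.

We have $z\le Z_\rho\le1$, where $z=\int\min_\theta f_\theta\,dx>0$, and so $g_\rho\le F/z$. By dominated convergence $g_\rho$ depends continuously on $\rho$ in the weak topology, both pointwise and in $L_1$. Hence $M$ and $H$ are compact in $L_1$, and the finite geometric means are dense in $H$.

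For every density $g$,
$$\int D(g,f_\theta)\,d\rho(\theta)=D(g,g_\rho)-\log Z_\rho.\tag{2.1}$$
This identity is familiar from the theory of information projections (Csiszár and Matúš, 2003). To verify it with infinite values allowed, write $D(g,f)$ as the integral of the nonnegative function $g\log(g/f)-g+f$ and use Tonelli's theorem. For finite geometric means no regularity is needed.

The *dimension* $q\le\infty$ of $M$ is the dimension, modulo constants, of the linear span of the functions $\log(f_\theta/f_{\theta'})$. Thus $q$ is finite exactly for exponential families, curved ones included.

*2.2. An exact finite-sample equivalence.* Apply (2.1) to $g=\hat f$. For $0<s\le n$ and every sample $x$ this gives
$$Z_\rho^{\,n-s}\,g_\rho^n(x)\,e^{sD(\hat f,g_\rho)}=\exp\int\{\log f_\theta^n(x)+sD(\hat f,f_\theta)\}\,d\rho(\theta).\tag{2.2}$$
At $s=n$, the value that corresponds to (1.2), the normalising constant disappears.

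**Theorem 1.** *For a regular model, every $n$ and every estimator,*
$$\sup_{f\in M}\mathrm E_f\,e^{nD(\hat f,f)}=\sup_{g\in H}\mathrm E_g\,e^{nD(\hat f,g)}.$$

*Proof.* By Jensen's inequality the right side of (2.2) is at most $\int f_\theta^n(x)e^{sD(\hat f,f_\theta)}\,d\rho(\theta)$. Take $s=n$ and integrate over $x$. The reverse inequality holds since $M\subset H$. ∎

Thus the assumption $f\in M$ is worth no more, for this risk, than the assumption $f\in H$.

*2.3. Large-sample consequences.* Suppose $d=D(f^*,f)<\infty$. For any event $E_n$ and $\varepsilon>0$,
$$P_f(E_n)\ge e^{-n(d+\varepsilon)}\Bigl[P_{f^*}(E_n)-P_{f^*}\Bigl\{\sum_{i=1}^n\log\frac{f^*(X_i)}{f(X_i)}>n(d+\varepsilon)\Bigr\}\Bigr],\tag{2.3}$$
and the last probability tends to zero by the law of large numbers.

This gives Bahadur's bound. If $\hat f$ is consistent at $f^*$ and $r<d$, then $P_{f^*}\{D(\hat f,f)\ge r\}\to1$, since $D(\cdot,f)$ is lower semicontinuous in $L_1$. Hence $P_f\{D(\hat f,f)\ge r\}\ge e^{-nd-o(n)}$. So no estimator consistent on $M$ improves on the exponent in (1.1), whenever $M$ contains densities $f^*$ with $D(f^*,f)$ decreasing to $r$.

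**Theorem 2.** *Let $\hat f$ be tail-efficient on any set $M$ of positive densities. Then $\hat f$ is consistent at every density $f^*$ with $\inf_gD(f^*,g)=0$, the infimum being over the finite geometric means of $M$.*

*Proof.* Given $\varepsilon>0$, choose a geometric mean $g$ of $f_1,\ldots,f_k\in M$, with positive weights, such that $D(f^*,g)<\varepsilon$. By (2.1) each $D(f^*,f_j)$ is finite. By (1.1), and (2.3) with $\varepsilon/2$, the event
$$D(\hat f,f_j)\ge D(f^*,f_j)+\varepsilon$$
has $P_{f^*}$-probability tending to zero. Outside these $k$ events, average over $j$ and use (2.1) on both sides to get $D(\hat f,g)\le D(f^*,g)+\varepsilon<2\varepsilon$. Pinsker's inequality then gives $\|\hat f-f^*\|_1\le4\sqrt\varepsilon$. ∎

*2.4. Plug-in estimators.* We allow the statistician to fit a parametric model $M'$ other than the true one, for example a richer one.

**Theorem 3.** *Let $M$ be regular, of dimension $q$, and let $\hat f$ take its values in a fixed regular model $M'$ with $p'$ parameters.*

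*(a) Suppose $H\not\subset M'$. There are $\Delta>0$, densities $f_1,\ldots,f_k\in M$ and levels $r_1,\ldots,r_k>0$, none depending on $\hat f$, such that*
$$\max_j\,e^{nr_j}P_{f_j}\{D(\hat f,f_j)\ge r_j\}\ge e^{n\Delta-o(n)}.\tag{2.4}$$
*In particular $\liminf a_n(\hat f)\ge\Delta$.*

*(b) If $q>p'$, then $H\not\subset M'$. Moreover $H=M$ if and only if $M$ is an exponential family with convex natural parameter set.*

*(c) Suppose $q>p'$, and that for each $x$ the function $\log f_\theta(x)$ is real analytic in $\theta$ on a connected open set containing $\Theta$. Then $\hat f$ fails to be tail-efficient at Lebesgue-almost every $\theta\in\Theta$.*

*Proof.* (a) Since $M'$ is closed, some finite geometric mean $g$ lies outside it, say of $f_1,\ldots,f_k$ with weights $w_j>0$. By Pinsker's inequality there is $\Delta>0$ with $D(f',g)\ge\Delta$ for all $f'\in M'$. Put $r_j=D(g,f_j)+\Delta$. Two uses of (2.1) give
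$$\sum_jw_jD(\hat f,f_j)=D(\hat f,g)+\sum_jw_jD(g,f_j)\ge\sum_jw_jr_j.$$
The $k$ events in (2.4) therefore cover the sample space, and for each $n$ one of them has $P_g$-probability at least $1/k$. Now (2.3), with $f^*=g$, gives (2.4). By (1.2) the left side of (2.4) is at most $\exp\{na_n(\hat f)\}$.

(b) Let $T_j=\log(f_{\theta_j}/f_{\theta_0})$, for $j=1,\ldots,k$, be linearly independent modulo constants. There are points $x_0,\ldots,x_k$ for which the matrix $\{T_j(x_i)-T_j(x_0)\}$ is nonsingular. The map
$$f\mapsto\bigl(\log f(x_i)-\log f(x_0)\bigr)_{i=1}^k,$$
defined on positive continuous densities, sends the geometric means of $f_{\theta_0},\ldots,f_{\theta_k}$ onto a simplex with interior in $\mathbb R^k$. It sends $M'$ to a Lipschitz image of a subset of $\mathbb R^{p'}$, which is a null set if $k>p'$. This proves the first claim.

If $H=M$, then $q\le p$, so $M$ is an exponential family. In such a family, finite geometric means correspond to convex combinations of the natural parameters. Since these means are dense in $H$ and $M$ is closed, the second claim follows.

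(c) Let $E$ be the set of $\theta$ at which $\hat f$ is tail-efficient, and suppose $\theta_0\in E$. By Theorem 2, $\hat f$ is consistent at every finite geometric mean of $\{f_\theta:\theta\in E\}$, so all these means lie in $M'$. By the argument for (b), the constants and the functions $\log(f_\theta/f_{\theta_0})$, $\theta\in E$, span a space $V$ of dimension at most $p'+1$.

Since $q>p'$, some $\log(f_{\theta_1}/f_{\theta_0})$ lies outside $V$. Choose a finite linear combination $\Lambda$ of point evaluations that vanishes on $V$ but not on this function. Then $\theta\mapsto\Lambda\{\log(f_\theta/f_{\theta_0})\}$ is analytic, is not identically zero, and vanishes on $E$. So $E$ is a null set. ∎

## 3. Tail bounds for two nonparametric estimators

*3.1. Maximum likelihood over the hull.* Let $M$ be regular. For a set $W$ of probability measures on $\Theta$ put
$$S_n(W)=\int\sup_{w\in W}g_w^n(x)\,dx.$$
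Write $S_n$ when $W$ contains all probability measures. This is the integral of Shtarkov (1987) for the class $H$. Call $W$ an *$\varepsilon$-net* if for every $\rho$ there is $w\in W$ with $|\ell_\rho-\ell_w|\le\varepsilon L$ everywhere.

**Lemma.** *Let $A=z^{-1}\int Fe^L\,dx$. If $W$ is an $\varepsilon$-net and $\varepsilon\le1$, then $S_n\le A^{2n\varepsilon}S_n(W)$.*

*Proof.* With $\rho$ and $w$ as above, Jensen's inequality gives $Z_w/Z_\rho\le\int g_\rho e^{\varepsilon L}\,dx\le A^\varepsilon$. Hence
$$g_\rho\le A^\varepsilon e^{\varepsilon L}g_w.\tag{3.1}$$
Put $G(x)=\sup_{w\in W}g_w^n(x)$, which is at most $z^{-n}\prod_iF(x_i)$. By Hölder's inequality,
$$S_n\le A^{n\varepsilon}\int G^{1-\varepsilon}\bigl(Ge^{\sum_iL(x_i)}\bigr)^\varepsilon\,dx\le A^{2n\varepsilon}S_n(W)^{1-\varepsilon}.$$
Finally $S_n(W)\ge1$. ∎

The likelihood $g_\rho^n(x)$ is continuous in $\rho$ on a compact metric space, so it has a measurable maximiser. Call the resulting density $\hat g$.

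**Theorem 4.** *For a regular model, $\mathrm E_f\,e^{nD(\hat g,f)}\le S_n$ for every $f\in H$, and*
$$a_n(\hat g)\le n^{-1}\log S_n\to0.$$
*A density is estimated consistently by all estimators that are tail-efficient on $M$ if and only if it belongs to $H$.*

*Proof.* For $f\in H$ and $0<t<1$, the normalised version of $\hat g^{1-t}f^t$ belongs to $H$. Comparing its likelihood with that of $\hat g$ gives
$$\log\frac{\hat g^n(x)}{f^n(x)}\ge-\frac nt\log\int\hat g^{1-t}f^t\,dy\ge n\int\hat g\,\frac{1-(f/\hat g)^t}{t}\,dy.$$
As $t\downarrow0$ the last expression increases to $nD(\hat g,f)$. This is the Pythagorean inequality for log-convex sets, as in Csiszár and Matúš (2003). Thus $f^n(x)e^{nD(\hat g,f)}\le\hat g^n(x)$. Integration gives the moment bound, and Markov's inequality gives the bound on the offset.

By (1.3), $|\ell_\rho-\ell_w|$ is at most $L$ times the Wasserstein distance between $\rho$ and $w$. So for every $\varepsilon$ there is a finite $\varepsilon$-net $W$ of finitely supported measures. Since $S_n(W)\le|W|$, the Lemma gives $\log S_n=o(n)$.

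By (3.1), $D(g_\rho,g_w)=O(\varepsilon)$, so Theorem 2 applies to every member of $H$. Conversely, $\hat g$ is tail-efficient and stays in the closed set $H$, so it is inconsistent outside $H$. ∎

For binomial and multinomial data, moment bounds of this type are known; see Maurer (2004) and Agrawal (2020).

*3.2. The kernel estimator.* We also need an estimator that is tail-efficient on non-compact families. The one used by Byholt and Hjort will do, namely
$$\tilde f(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i),\qquad K_h(u)=h^{-1}K(u/h).$$

**Proposition.** *Let $K$ be a bounded symmetric probability density with finite variance. Let $h$ be non-random, with $h\to0$ and $nh/\log n\to\infty$. Then $\tilde f$ is tail-efficient at every positive bounded density $f$ such that $\int f^\alpha\,dx<\infty$ for all $\alpha>0$ and*
$$2\log f(x)-\log f(x+y)-\log f(x-y)\le C(|y|+y^2)\quad\text{for all }x,y.\tag{3.2}$$

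*Proof.* Put $J=K*K$ and $\check f(x)=n^{-1}\sum_jJ_h(x-X_j)$. Jensen's inequality, applied to each $K_h(\cdot-X_i)$, gives
$$\int\tilde f\log\tilde f\,dx\le n^{-1}\sum_i\log\check f(X_i).$$
By (3.2) and the symmetry of $K$, we have $\int\tilde f\log f\,dx\ge n^{-1}\sum_i\log f(X_i)-Ch$ for $h\le1$. Hence
$$nD(\tilde f,f)\le Cnh+\sum_i\log\{\check f(X_i)/f(X_i)\}.$$

Fix $\lambda\in(0,1)$ and $\tau>0$. The function $\omega=\min\{1,(f/\tau)^{(1-\lambda)/(2\lambda)}\}$ is integrable, and $f\omega^{-\lambda/(1-\lambda)}=\max(f,\sqrt{\tau f})$. Hölder's inequality gives
$$\mathrm E_f\,e^{\lambda nD(\tilde f,f)}\le e^{Cnh}I^\lambda\Bigl\{\int\max(f,\sqrt{\tau f})\,dx\Bigr\}^{n(1-\lambda)},\tag{3.3}$$
where
$$I=\int\prod_i\omega(x_i)\check f(x_i)\,dx=n^{-n}\sum_\sigma\int\prod_i\omega(x_i)J_h(x_i-x_{\sigma(i)})\,dx.$$
The sum is over all maps $\sigma$ of $\{1,\ldots,n\}$ into itself.

The graph of $\sigma$ consists of cycles with trees attached. Integrate out the trees, starting at the leaves; each such vertex contributes at most 1. In a cycle of length $j$, bound all but one factor $\omega$ by 1. The cycle then contributes at most
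$$J_h^{*j}(0)\int\omega\,dx\le\kappa:=h^{-1}\sup K\int\omega\,dx.$$
So $I\le\mathrm E(1+\kappa)^N$, where $N$ is the number of cycles of a uniformly random map. Expand $(1+\kappa)^N$ as a sum over sets of cycles. A given set of disjoint cycles of total length $t$ occurs with probability $n^{-t}$, and there are at most $n^j/j$ possible cycles of length $j$. Therefore
$$I\le\prod_{j=1}^n(1+\kappa n^{-j})^{n^j/j}\le\exp\{\kappa(1+\log n)\}=e^{o(n)}.$$

The integral in braces in (3.3) tends to 1 as $\tau\to0$. Thus the left side of (3.3) is $e^{o(n)}$. Apply Markov's inequality and let $\lambda\to1$. ∎

The conditions hold for finite normal mixtures, since $\log f(x)+Cx^2$ is then convex for large $C$. They hold for the densities proportional to $\exp(-|(x-\mu)/\sigma|^\gamma)$ with $1\le\gamma\le2$, since $|x+y|^\gamma+|x-y|^\gamma\le2|x|^\gamma+2|y|^\gamma$.

## 4. The real rate when all confidence levels are required

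*4.1. Determining the best offset.* No estimator does appreciably better than $\hat g$, however it exploits the parametric form.

**Theorem 5.** *For a regular model with $p$ parameters, and $n\ge2$,*
$$\log S_n-(p+1)\log n-C\le na_n^*\le\log S_n.\tag{4.1}$$
*If $q<\infty$, then $a_n^*=O(n^{-1}\log n)$. If $q=\infty$, then $na_n^*/\log n\to\infty$.*

*Proof.* The upper bound is in Theorem 4. Let $\hat f$ have finite offset $a$. By (1.2), $n\{D(\hat f,f)-a\}$ is stochastically smaller than a unit exponential variable, so
$$\mathrm E_f\,e^{(n-1)D(\hat f,f)}\le ne^{(n-1)a}\quad\text{for }f\in M.$$
Choose $k\le Cn^p$ points $\theta_j\in\Theta$ such that every point of $\Theta$ is within $1/n$ of one of them. The set $W$ of probability measures on these points is a $1/n$-net.

Use (2.2) with $s=n-1$ and $\rho=w\in W$. The left side is at least $zg_w^n(x)$. The right side is a geometric mean of $k$ terms, and hence at most their sum. So
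$$z\sup_{w\in W}g_w^n(x)\le\sum_{j=1}^kf_{\theta_j}^n(x)\,e^{(n-1)D(\hat f,f_{\theta_j})}.$$
Integration gives $zS_n(W)\le kne^{na}$, and the Lemma gives $S_n\le A^2S_n(W)$. This proves (4.1).

If $q<\infty$, the functions $\ell_\rho-\log f_{\theta_0}$ form a bounded subset of a space of dimension at most $q+1$, with norm $\sup|u|/L$. There is then a $1/n$-net with at most $Cn^{q+1}$ members, and $\log S_n=O(\log n)$.

If $q=\infty$, fix any $k$ and take $T=(T_1,\ldots,T_k)$ as in the proof of Theorem 3(b). The geometric means of $f_{\theta_0},\ldots,f_{\theta_k}$ form an exponential family in $T$. Its covariance matrices are bounded and positive definite, so its mean vectors fill a ball in $\mathbb R^k$. For a large constant $b$, choose $cn^{k/2}$ members whose means are at least $2b/\sqrt n$ apart. The events that $n^{-1}\sum_iT(X_i)$ is at distance less than $b/\sqrt n$ from these means are disjoint. By Chebyshev's inequality each has probability at least $\frac12$ under its own member. Hence $S_n\ge cn^{k/2}$, and $k$ was arbitrary. ∎

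Regular models thus fall into three groups. In convex exponential families the maximum likelihood plug-in has offset $O(n^{-1}\log n)$. In other models of finite dimension that order is attainable, but only by leaving the model. In models of infinite dimension that order is unattainable, and no estimator confined to a fixed regular model has an offset tending to zero.

*4.2. Nonparametric rates in one-parameter models.* The location parameter below can be estimated at the usual root-$n$ rate, for instance by the sample mean.

**Theorem 6.** *Fix $1\le\gamma<2$ and let $f_\theta(x)\propto\exp(-|x-\theta|^\gamma)$, with $\theta\in[0,1]$. For all large $n$,*
$$c\,n^{-(2\gamma+2)/(2\gamma+3)}\le a_n^*\le a_n(\hat g)\le C\,n^{-(2\gamma+2)/(2\gamma+3)}.$$
*Every estimator with values in a fixed regular model has $\liminf a_n>0$.*

*Proof.* The model is regular with $L(x)=2(1+|x|)^{\gamma-1}$, and $\int Fe^{L^2}\,dx<\infty$ because $2\gamma-2<\gamma$. Put $\beta=\gamma+1$. We show that $\log S_n$ has exact order $n^{1/(2\beta+1)}$. The rate then follows from Theorems 4 and 5. It also follows that $q=\infty$, so Theorem 3 gives the last statement.

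*Entropy.* Use the norm $\|u\|=\sup|u|/L$. We claim that for $\eta\le1$ the functions $\ell_\rho$ can be split into at most $\exp(C\eta^{-1/\beta})$ cells of diameter at most $\eta$.

The third difference of $|x|^\gamma$ with step 1 is $O(|x|^{\gamma-3})$ at infinity, and so is integrable. By homogeneity the third difference with step $t$ has $L_1$ norm $Ct^\beta$. The restrictions of the $\ell_\rho$ to $[-2,2]$ are therefore bounded in the Besov space $B^\beta_{1,\infty}$. For $\beta>1$, a bounded set in this space is covered by $\exp(C\eta^{-1/\beta})$ uniform balls of radius $\eta$ (Edmunds and Triebel, 1996, Section 3.3).

For $|x|\ge2$ the binomial series gives
$$|\ell_\rho(x)-\ell_{\rho'}(x)|\le L(x)\sum_{k\ge1}2^{1-k}\Bigl|\int\theta^k\,d(\rho-\rho')\Bigr|.$$
Here it suffices to specify $O(\log(2/\eta))$ moments to accuracy $c\eta$. This adds $O(\log^2(2/\eta))$ to the logarithm of the number of cells, and the claim follows.

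*Upper bound.* We use the method of Opper and Haussler (1999). Choose a member $\ell_j$ of each cell, and write $\mathrm E_j$ for expectation under the corresponding density $g_j$. If $u=\ell_\rho-\ell_j$, then
$$\log(g_\rho/g_j)=u-\log\mathrm E_je^u\le u-\mathrm E_ju.$$
Symmetrisation with independent random signs $\xi_i$ gives
$$S_n\le\sum_j\mathrm E_j\exp\sup_u\sum_i\{u(X_i)-\mathrm E_ju\}\le\sum_j\mathrm E_je^{2Y_j},$$
where $Y_j=\sup_u\sum_i\xi_iu(X_i)$ and $u$ ranges over the differences in cell $j$.

Condition on the data and put $V=\sum_iL(X_i)^2$. Dudley's entropy bound gives
$$\mathrm E_\xi Y_j\le C\sqrt V\int_0^\eta t^{-1/(2\beta)}\,dt\le C(\eta^2V+\eta^{-1/\beta}).$$
Changing $\xi_i$ changes $Y_j$ by at most $2\eta L(X_i)$, so the bounded differences inequality gives
$$\mathrm E_\xi e^{2Y_j}\le\exp(2\mathrm E_\xi Y_j+2\eta^2V).$$
Both tools are in Boucheron, Lugosi and Massart (2013). When $C\eta^2\le1$, Jensen's inequality and $g_j\le F/z$ give
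$$\mathrm E_je^{C\eta^2V}\le(\mathrm E_je^{L^2})^{Cn\eta^2}\le e^{C'n\eta^2}.$$
Altogether $\log S_n\le C(\eta^{-1/\beta}+n\eta^2)$. Take $\eta=n^{-\beta/(2\beta+1)}$.

*Lower bound.* Let $\psi$ be the cubic Legendre polynomial shifted to $[0,1]$, and zero elsewhere. Then $|\psi|\le1$, its moments of orders 0, 1 and 2 vanish, and its third moment does not. Put
$$u(y)=-\int|y-t|^\gamma\psi(t)\,dt.$$
Taylor expansion gives $|u(y)|\le C(1+|y|)^{\gamma-3}$. The continuous function $u$ is not constant. For $\gamma=1$ we have $u''=-2\psi$ on $(0,1)$, and for $1<\gamma<2$ the coefficient of $y^{\gamma-3}$ at infinity is not zero.

Let $m=\lceil n^{1/(2\beta+1)}\rceil$ and $0<b\le1$. The constants below do not depend on $b$. For signs $\tau=(\tau_0,\ldots,\tau_{m-1})$, let $g_\tau\in H$ correspond to the probability density $1+b\sum_j\tau_j\psi(m\theta-j)$ on $[0,1]$. Let $g_0$ correspond to the uniform density. Then $g_\tau\propto g_0e^{v_\tau}$, where
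$$v_\tau=\sum_j\tau_jv_j,\qquad v_j(x)=bm^{-\beta}u(mx-j).$$
Since $\gamma-3<-1$, we have $\sup|v_\tau|\le Cbm^{-\beta}$. Hoeffding's lemma therefore gives
$$\log(g_\tau/g_0)\ge v_\tau-\mathrm E_0v_\tau-Cb^2m^{-2\beta}.$$
Put $U_j=\sum_i\{v_j(X_i)-\mathrm E_0v_j\}$. By Jensen's inequality and $n\le m^{2\beta+1}$,
$$\log S_n\ge\mathrm E_0\max_\tau\sum_i\log\frac{g_\tau(X_i)}{g_0(X_i)}\ge\sum_j\mathrm E_0|U_j|-Cb^2m.\tag{4.2}$$

Let $B$ be a bounded interval on which $u$ is not constant. Since $g_0$ is bounded below on bounded sets,
$$\mathrm E_0U_j^2\ge cnb^2m^{-2\beta-1}\inf_{t\in\mathbb R}\int_B(u-t)^2\,dy\ge cb^2.$$
The summands of $U_j$ are bounded by $Cb$, so
$$\mathrm E_0U_j^4\le3(\mathrm E_0U_j^2)^2+Cb^2\mathrm E_0U_j^2\le C(\mathrm E_0U_j^2)^2.$$
Hölder's inequality now gives $\mathrm E_0|U_j|\ge(\mathrm E_0U_j^2)^{3/2}/(\mathrm E_0U_j^4)^{1/2}\ge cb$. By (4.2), $\log S_n\ge(cb-Cb^2)m$. Take $b$ small. ∎

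For $\gamma=1$ the hull consists of the log-concave densities whose logarithm has slope $1$ to the left of $0$ and slope $-1$ to the right of $1$. The rate is $n^{-4/5}$. This is also the minimax rate, in squared Hellinger distance, for a completely unknown log-concave density (Kim and Samworth, 2016).

## 5. Illustrations and comparisons

*5.1. Small models with very large hulls.* By the Proposition, the kernel estimator is tail-efficient on both families below. Any competitor that matches it on the family must also work far outside the family.

**Theorem 7.** *(a) An estimator that is tail-efficient on the Laplace location-scale family is consistent at every log-concave density.*

*(b) An estimator that is tail-efficient on the family $\frac12\mathrm N(\mu_1,\sigma^2)+\frac12\mathrm N(\mu_2,\sigma^2)$, with $\mu_1,\mu_2\in\mathbb R$ and $\sigma>0$, is consistent at every density with finite variance and finite entropy.*

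*Proof.* We verify the condition of Theorem 2.

(a) The finite geometric means are the densities proportional to $\exp(-\sum_jc_j|x-\mu_j|)$, with arbitrary $c_j>0$. Equivalently, their negative logarithms are the convex functions with finitely many linear pieces and with end slopes $-s$ and $s$, for some $s>0$.

Write a log-concave density as $f^*=e^{-V}$, with $V$ convex and lower semicontinuous. There are maxima $V_k$ of finitely many affine functions, with end slopes of opposite signs, such that $V_k\uparrow V$. Then $Z_k=\int e^{-V_k}\,dx\to1$ and
$$D(f^*,e^{-V_k}/Z_k)\le\log Z_k\to0.$$
To make the end slopes equal in size, add a term $t(x-R)_+$ or $t(-x-R)_+$ to $V_k$, with $t\ge0$. This increases the divergence by at most $t\int f^*(x)(|x|-R)_+\,dx$, which tends to zero as $R\to\infty$.

(b) Up to constants, the log-densities in the family are
$$-(x-\mu)^2/(2\sigma^2)+\log\cosh\{t(x-\mu)\},$$
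where $\mu\in\mathbb R$, $\sigma>0$ and $t\ge0$ vary freely. The finite geometric means include all densities proportional to
$$\exp\Bigl[-ax^2+bx+\sum_jw_j\log\cosh\{t_j(x-\mu_j)\}\Bigr]$$
with $a>0$, $b\in\mathbb R$, $w_j>0$ and $\sum_jw_j<1$. To see this, take the $\sigma_j$ large, and spend the remaining weight on a single normal chosen to match $a$ and $b$.

With $t_j=c_j/w_j$, the $j$th term differs from $c_j|x-\mu_j|$ by at most $w_j\log2$. Let $w_j\to0$ and use linear interpolation. We can then approximate uniformly, up to an additive constant, every exponent $-ax^2+v(x)$ in which $v$ is convex and is affine on each side of a bounded interval. A uniform change of size $\varepsilon$ in the exponent changes $D(f^*,\cdot)$ by at most $2\varepsilon$, so it suffices to work with these exponents.

Let $\phi$ be the standard normal density. By assumption $D(f^*,\phi)<\infty$. The Donsker–Varadhan formula says that
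$$D(f^*,\phi)=\sup_u\Bigl\{\int f^*u\,dx-\log\int\phi e^u\,dx\Bigr\}$$
over bounded continuous $u$. By bounded convergence, smooth $u$ of compact support suffice. Hence for some such $u$ the density $g\propto\phi e^u$ has $D(f^*,g)<\varepsilon$.

Let $t=\sup|u''|$, and take $R$ so large that $[-R,R]$ contains the support of $u$. The function
$$v(x)=u(x)+t\{x^2-(|x|-R)_+^2\}$$
is convex, and is affine on each side of $[-R,R]$. With $a=t+\frac12$ it gives the density proportional to $\phi(x)\exp\{u(x)-t(|x|-R)_+^2\}$. The divergence of $f^*$ from this density is at most $\varepsilon+t\int f^*(x)(|x|-R)_+^2\,dx$. Let $R\to\infty$. ∎

*5.2. Numbers for the Laplace model.* Take $f_\theta(x)=\frac12e^{-|x-\theta|}$, with $\theta\in\mathbb R$. For a plug-in estimator, the event $|\hat\theta-\theta|\ge d$ coincides with each of
$$D(\hat f,f_\theta)\ge d+e^{-d}-1\qquad\text{and}\qquad\|\hat f-f_\theta\|_1\ge2(1-e^{-d/2}).\tag{5.1}$$
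The events for $\theta=d$ and $\theta=-d$ cover the sample space. The geometric midpoint $g$ of these two densities has $D(g,f_{\pm d})=d-\log(1+d)$. By (2.3), the larger of the two error probabilities has exponent at most $d-\log(1+d)$; this is the testing bound of Chernoff (1952). For translation-equivariant $\hat\theta$ the bound holds at every $\theta$.

The maximum likelihood estimator is the median, whose exponent is $\frac12d-\frac12\log(2-e^{-d})$ by the binomial large deviation formula. The kernel estimator has exponent $d+e^{-d}-1$ for the first event in (5.1). By Pinsker's inequality its exponent for the second is at least $2(1-e^{-d/2})^2$.

**Table.** *Error exponents in the Laplace location model; larger is better. The two parametric columns apply to both losses in (5.1).*

| $d$ | median | any equivariant plug-in, at most | kernel, loss $D$ | kernel, $L_1$ loss, at least |
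|---|---|---|---|---|
| 0.25 | 0.0251 | 0.0269 | 0.0288 | 0.0276 |
| 0.50 | 0.0841 | 0.0945 | 0.1065 | 0.0979 |
| 1.00 | 0.2551 | 0.3069 | 0.3679 | 0.3096 |
| 2.00 | 0.6885 | 0.9014 | 1.1353 | 0.7992 |

In this model the kernel estimator also wins under $L_1$ loss in the first three rows. It does so for all small $d$, since
$$2(1-e^{-d/2})^2-\{d-\log(1+d)\}=d^3/12+O(d^4).$$

*5.3. The skew-extended normal family.* Byholt and Hjort also considered the densities
$$\nu\,\Phi\Bigl(\frac{x-a}b\Bigr)^{\nu-1}\phi\Bigl(\frac{x-a}b\Bigr)\frac1b,\qquad b,\nu>0,$$
and guessed that the kernel method wins in mean integrated squared error for $n$ up to at least 30. Restrict $(a,b,\nu)$ to a compact set with non-empty interior. The model is analytic, and is regular with $L(x)=C(1+x^2)$. The Proposition applies, since $(\log\Phi)''$ is bounded and the tails are Gaussian.

The dimension is infinite. Indeed, suppose $\sum_jc_j\log\Phi((x-a_j)/b)$ is a quadratic, with distinct $a_j$. Letting $x\to\infty$ shows that the quadratic vanishes. Among the terms with $c_j\ne0$, the one with the largest $a_j$ would dominate the others, so all $c_j$ vanish.

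Theorem 3(c) now applies to any plug-in estimator. At almost every parameter value there is a level $r$ for which its probability of $D\ge r$ exceeds the kernel estimator's by an exponentially growing factor, along a sequence of sample sizes. By Theorem 3(a), such a defeat occurs for every large $n$ at one of finitely many fixed parameter values and levels.

## 6. Concluding remarks

*6.1. The scope of the results.* The general theorems concern the loss $D(\hat f,f)$, with the arguments in this order. They use the sharp coefficient of $\log(1/\delta)$ in (1.2), and confidence levels exponentially close to one. The failure of plug-in estimators survives a slightly larger coefficient, because $\Delta>0$ in (2.4). We do not claim this for the nonparametric rates or for Theorem 7. Nor do the results contradict the usual optimality of maximum likelihood at a fixed confidence level.

*6.2. A semiparametric compromise.* The usual optimality need not be given up. In a regular model, let $f_{\hat\theta}$ be any uniformly consistent plug-in estimator. By dominated convergence $D(g,f_\theta)$ is continuous on the compact set $H\times\Theta$. Since $\hat g$ is also uniformly consistent,
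$$Q_n=\sup_\theta\{D(f_{\hat\theta},f_\theta)-D(\hat g,f_\theta)\}$$
tends to zero in probability, uniformly over the model. Choose $\varepsilon_n\downarrow0$ with $\sup_\theta P_\theta(Q_n>\varepsilon_n)\to0$. Use $f_{\hat\theta}$ when $Q_n\le\varepsilon_n$, and $\hat g$ otherwise.

This estimator equals the plug-in with probability tending to one, and its offset is at most $\varepsilon_n+n^{-1}\log S_n\to0$. Byholt and Hjort argued that a semiparametric estimator should keep a nonparametric component in small samples, even under a perfect model. For regular models of infinite dimension, tail-efficiency requires such a component in large samples too.

*6.3. Higher dimensions.* The proofs of Theorems 1–5 use nothing special about the line, and apply unchanged to densities on $\mathbb R^d$.
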